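\documentclass[a4paper]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\form}[1]{\langle#1\rangle}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}

\title{On the hardness of tight error constants for quadratic models in derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The error bounds used in derivative-free trust-region methods are expressed through computable measures of the sample set, such as a poisedness constant or the norm of an inverse matrix. We ask how close a bound of this kind can be to the best constant for the given set. For linear models under relaxed interpolation, a bound computable in polynomial time is tight up to an absolute factor. We prove that no such bound exists for quadratic models unless $\mathrm{P}=\mathrm{NP}$. This holds for the function error, the gradient error and the model Hessian. It covers determined models and minimum Frobenius norm models with $2n+1$ points, even with exact function values and poisedness constant at most $74$. Under the planted clique hypothesis, the factors $n^{1/4-\varepsilon}$ and $n^{1/8-\varepsilon}$, respectively, are also unattainable. A factor $O(\sqrt n)$ can be attained on these sets.
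\end{abstract}

\noindent
\textbf{Keywords}: Quadratic interpolation, Derivative-free optimization, Error bounds, Lebesgue constant, Hardness of approximation

\section{Introduction}\label{sec:introduction}

Model-based derivative-free methods replace a function $f:\R^n\to\R$ by a linear or quadratic polynomial $\m$, built from values of $f$ on a sample set $\Y=\{y^0,\dots,y^p\}$ in a ball of radius $\delta$ around $y^0$. To allow inexact values, one asks only that
\begin{equation}\label{eq:relaxed}
  \abs{\m(y^j)-f(y^j)}\le\kappa\delta^2,\qquad j=0,\dots,p.
\end{equation}
If $\nabla f$ has Lipschitz constant $L$, the complexity analysis of these methods rests on three estimates in the ball,
\begin{equation}\label{eq:bounds}
  \abs{f-\m}\le C_f(L+\kappa)\delta^2,\quad
  \norm{\nabla f-\nabla\m}\le C_g(L+\kappa)\delta,\quad
  \norm{\nabla^2\m}\le C_H(L+\kappa).
\end{equation}

Schwertner and Sobral~\cite{SS2022}, extending~\cite{CSV2009,VKPS2017}, tabulated explicit estimates of this type for linear, determined quadratic and minimum Frobenius norm models. The sample set enters their table through $n$, $p$ and either the poisedness constant $\Lambda$ or the norm of a pseudo-inverse. Further bounds have appeared since. Roberts~\cite{R2024} treats minimum Frobenius norm models on convex sets in terms of $\Lambda$. Chaudhry and Scheinberg~\cite{CS2025} sharpen the linear case when $\Lambda$ is close to one. Chen, Hare and Roberts~\cite{CHR2026} use the norm of the inverse of a KKT matrix. For linear models, Cao, Wen and Yuan~\cite{CWY2023} compute the sharp error at a given point by convex optimization.

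All these quantities can be evaluated efficiently from $\Y$, which is what allows an algorithm to check its model. The natural goal of this line of work is a measure of geometry that is still easy to evaluate and gives, for every $\Y$, the best constants in~\eqref{eq:bounds} up to a factor independent of the dimension. We call the ratio between a bound and the best constant the \emph{loss} of the bound. For bounds computable in polynomial time, we prove the following.
\begin{itemize}
  \item A loss of $34$ is attainable for linear models, and a loss of $102\sqrt n$ for quadratic models. This is a simple consequence of a theorem of Nesterov~\cite{N1998}.
  \item For determined quadratic models, no constant loss is attainable unless $\mathrm P=\mathrm{NP}$. The loss $2^{(\log n)^{1-\varepsilon}}$ is not attainable unless NP has quasi-polynomial time algorithms. The loss $n^{1/4-\varepsilon}$ is not attainable under the planted clique hypothesis.
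  \item The same holds, with exponent $1/8$ in place of $1/4$, for minimum Frobenius norm models with the $2n+1$ points recommended by Powell~\cite{P2006}.
\end{itemize}
The lower bounds apply to each of the three constants separately, and to the Lebesgue constant. They hold even if the bound only has to be valid for $\kappa=0$ and for $74$-poised sets. So they limit every efficiently computable refinement of the table in~\cite{SS2022}, whatever measure of geometry it uses. We know of no earlier hardness result for these constants.

The main step is a construction of well-poised sets whose best constants encode $\max\norm{\sum_i\pm A_i}$ for prescribed matrices $A_i$. Computing this maximum is a case of the matrix cube problem of Ben-Tal and Nemirovski~\cite{BN2002}. Already for matrices with one column, it is NP-hard to approximate within any factor below $\sqrt{\pi/2}$~\cite{BRS2015}. Related tensor norms are hard to approximate within every constant under the exponential time hypothesis~\cite{HM2013}; see also~\cite{THZ2026} for lower bounds under a low-degree conjecture. We need NP-hardness for arbitrarily large factors, and derive it from the analysis of parallel repetition by Dinur and Steurer~\cite{DS2014}. The polynomial lower bounds use the parity tensor of Frieze and Kannan~\cite{FK2008}. Its link with planted cliques, including the exponent $1/4$ for the tensor norm, is due to them and to Brubaker and Vempala~\cite{BV2009}.

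Section~\ref{sec:computable} defines the best constants and gives the upper bounds. Section~\ref{sec:determined} contains the construction and the lower bounds for determined models, which Section~\ref{sec:underdetermined} transfers to the underdetermined case. Section~\ref{sec:conclusions} collects the results in a table.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $\overline B(x,\delta)$ for a closed ball, $e_i$ for the canonical vectors and $\one$ for the vector of ones. The entrywise product is denoted by $\circ$; recall that $\norm{A\circ B}\le\norm A\norm B$. We put $q=(n^2+3n)/2$, and $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$.

\section{Computable bounds}\label{sec:computable}

A sample set always comes with a radius $\delta$ such that $\Y\subset\overline B(y^0,\delta)$, and $n\le p\le q$. We take $\Y$ to be poised in the minimum Frobenius norm sense. This means that, for each $\gamma\in\R^{p+1}$, exactly one quadratic $\m_\gamma$ minimizes $\norm{\nabla^2\m}_F$ subject to $\m(y^j)=\gamma_j$ for all $j$. It is the linear interpolant if $p=n$ and the determined quadratic interpolant if $p=q$. In~\cite{CSV2009,SS2022} each off-diagonal entry of the Hessian is counted once instead of twice. Our arguments apply to both conventions.

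The map $\gamma\mapsto\m_\gamma$ is linear and reproduces affine functions. Thus $\m_\gamma=\sum_j\gamma_j\ell_j$, where the $\ell_j$ are the Lagrange polynomials. The set is \emph{$\Lambda$-poised} if $\abs{\ell_j}\le\Lambda$ in $\overline B(y^0,\delta)$ for all $j$. Its \emph{Lebesgue constant} is
\[
  \Gamma=\max_{x\in\overline B(y^0,\delta)}\sum_{j=0}^p\abs{\ell_j(x)}\ge1.
\]

\begin{assumption}\label{as:f}
The function $f$ is bounded below and differentiable, and $\nabla f$ is $L$-Lipschitz in $\overline B(y^0,\delta)$.
\end{assumption}

\begin{assumption}\label{as:m}
The model is $\m=\m_\gamma$ for some $\gamma$, and it satisfies~\eqref{eq:relaxed}.
\end{assumption}

\begin{defn}
From now on, $C_f$, $C_g$ and $C_H$ denote the least numbers for which~\eqref{eq:bounds} holds in $\overline B(y^0,\delta)$ for all $L,\kappa\ge0$ and all $f,\m$ satisfying Assumptions~\ref{as:f} and~\ref{as:m}. The numbers $C_f^0$, $C_g^0$ and $C_H^0$ are defined in the same way with $\kappa=0$. We call these six numbers, together with $\Gamma$, the \emph{error constants} of $\Y$.
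\end{defn}

\begin{defn}
Let $C$ be one of the error constants. A \emph{computable bound for $C$ with loss $\rho(n)$} on a class of sample sets is a deterministic polynomial time algorithm with the following property. Given rational $\Y$ and $\delta$ in the class, it returns a number $\widehat C$ such that $C\le\widehat C\le\rho(n)\,C$.
\end{defn}

Our test functions are sums of bumps. If the points $z^i$ have mutual distances at least $2R$ and $\abs{\gamma_i}\le1$, then
\begin{equation}\label{eq:bump}
  f(x)=\sum_i\gamma_i\max\big\{0,\,1-\norm{x-z^i}^2/R^2\big\}^2
\end{equation}
satisfies $\abs f\le1$ and $f(z^i)=\gamma_i$. It is continuously differentiable, and inside each ball the eigenvalues of its Hessian are at most $8/R^2$ in absolute value. Hence $\nabla f$ is Lipschitz in all of $\R^n$, with $L=8/R^2$.

The next lemma is a form of the classical Lebesgue argument.

\begin{lemma}\label{lem:lebesgue}
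Every error constant is at most $6\Gamma$. Moreover,
\[
  \Gamma\le C_f,\qquad \Gamma\le2C_g,\qquad C_H=\delta^2\max_{\norm\gamma_\infty\le1}\norm{\nabla^2\m_\gamma}.
\]
If $\Y$ is $\Lambda$-poised, then $C_f\lesssim\Lambda^2C_f^0$, $C_g\lesssim\Lambda^2C_g^0$ and $C_H\lesssim\Lambda^2C_H^0$.
\end{lemma}
\begin{proof}
Replacing $f(x)$ by $f(y^0+\delta x)/\delta^2$, we may take $y^0=0$ and $\delta=1$. A quadratic $P$ satisfies $2\nabla P(0)^Tx=P(x)-P(-x)$ and $x^T\nabla^2P\,x=P(x)+P(-x)-2P(0)$. So, if $\abs P\le1$ in the unit ball,
\begin{equation}\label{eq:markov}
  \norm{\nabla P(0)}\le1,\qquad\norm{\nabla^2P}\le4,\qquad\norm{\nabla P(x)}\le5\quad\text{for }\norm x\le1.
\end{equation}
Subtract the affine Taylor polynomial of $f$ at $0$ from both $f$ and $\m$. Then $\abs f\le L/2$ and $\norm{\nabla f}\le L$ in the ball, $\norm\gamma_\infty\le L+\kappa$, and $\abs\m\le(L+\kappa)\Gamma$. By~\eqref{eq:markov},
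\[
  C_f\le\Gamma+\tfrac12,\qquad C_g\le5\Gamma+1,\qquad C_H\le\max_{\norm\gamma_\infty\le1}\norm{\nabla^2\m_\gamma}\le4\Gamma.
\]
Now take $f=0$, $L=0$ and $\kappa=1$, so that every $\gamma$ with $\norm\gamma_\infty\le1$ is allowed. This gives the formula for $C_H$, as well as $\Gamma\le C_f$ and $\Gamma\le1+C_g$. Data with $\gamma_0=0$ and $\gamma_1=1$ show that $C_g\ge1$.

If $\Y$ is $\Lambda$-poised, then~\eqref{eq:markov} applied to $\ell_j/\Lambda$ shows that the sample points are at least $1/(5\Lambda)$ apart. By~\eqref{eq:bump}, each $\gamma$ with $\norm\gamma_\infty\le1$ consists of exact values of a function with $\abs f\le1$ and $L=800\Lambda^2$. Hence $C_H\le800\Lambda^2C_H^0$ and $\Gamma\le1+800\Lambda^2C_f^0$. Since $p+1\le3^n$, a comparison of volumes gives a point of the ball at distance at least $1/4$ from $\Y$. One bump at that point shows that $C_f^0\ge1/128$, so $\Gamma\lesssim\Lambda^2C_f^0$. Finally, $C_f^0\le C_g^0$, because $f-\m$ vanishes at $y^0$ when $\kappa=0$.
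\end{proof}

\begin{theorem}\label{thm:upper}
Each of $C_f$, $C_g$ and $C_H$ has a computable bound with loss $102\sqrt n$ on all poised sets, and with loss $34$ on those with $p=n$. On $\Lambda$-poised sets, the same holds for $C_f^0$, $C_g^0$ and $C_H^0$ with the losses multiplied by $O(\Lambda^2)$.
\end{theorem}
\begin{proof}
Again take $y^0=0$ and $\delta=1$. Let
\[
  \Theta^2=\max_{\norm\gamma_\infty\le1}\Big(\m_\gamma(0)^2+\norm{\nabla\m_\gamma(0)}^2+\norm{\nabla^2\m_\gamma}_F^2\Big).
\]
This is the maximum over a cube of a positive semidefinite form, whose matrix is found by linear algebra. The semidefinite relaxation overestimates such a maximum by a factor of at most $\pi/2$~\cite{N1998}. So we can compute $\widehat\Theta\in[\Theta,\frac43\Theta]$ in polynomial time.

The Cauchy--Schwarz inequality gives $\Gamma\le\frac32\Theta$. By~\eqref{eq:markov}, $\Theta\le\sqrt{2+16n}\,\Gamma$, and $\Theta\le\sqrt2\,\Gamma$ if $p=n$. By Lemma~\ref{lem:lebesgue}, the number $9\widehat\Theta$ bounds $C_f$ and $C_g$ with loss $24\sqrt{2+16n}\le102\sqrt n$, or $24\sqrt2\le34$ if $p=n$. For $C_H$, keep only the last term in $\Theta^2$ and return $\widehat\Theta$. The loss is at most $\frac43\sqrt n$, and $\widehat\Theta=C_H=0$ if $p=n$. The last statement follows from Lemma~\ref{lem:lebesgue}.
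\end{proof}

\section{Determined models}\label{sec:determined}

In this section $p=q$. For a finite family $\mathcal A=(A_i)$ of matrices of the same size, let
\[
  N(\mathcal A)=\max_{\norm x,\norm z\le1}\ \sum_i\abs{x^TA_iz}=\max_{\zeta_i=\pm1}\Big\lVert\sum_i\zeta_iA_i\Big\rVert.
\]
We first build sample sets whose error constants are governed by a quantity of this form. We then apply the construction to two families of matrices.

\subsection{Sample sets that encode matrices}

\begin{defn}\label{def:admissible}
Let $4\le k\le r$. Consider matrices $T_1,\dots,T_k\in\{0,\pm1\}^{k\times k}$, a rational $k\times r$ matrix $S=(s_{jc})$ and a rational number $0<\tau\le1/\sqrt k$. These data are \emph{admissible} if
\begin{enumerate}[(i)]
  \item each row of $S$ sums to zero, and all rows and columns of $S$ have norm at most one;
  \item $\tau\norm{\sum_jv_jT_j}\le1$ whenever $v$ is a canonical vector, a column of $S$, or the entrywise product of two, possibly equal, columns of $S$.
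\end{enumerate}
\end{defn}

All the vectors $v$ in (ii) have norm at most one. Admissibility can be checked in polynomial time, by testing rational matrices for positive semidefiniteness. For any $v\in\R^k$, condition (i) gives
\begin{equation}\label{eq:entries}
  \sum_{c,d=1}^r\Big|\sum_jv_js_{jc}s_{jd}\Big|\le r\norm{S^T\diag(v)S}_F\le r\norm S\norm v.
\end{equation}

Given admissible data, we define
\[
  \alpha=\frac{\tau}{2(1+\tau^2)},\qquad\beta=\tau\alpha,\qquad\theta=\alpha(1-4\beta),\qquad X_j=\alpha T_j+\beta\,T_j\circ T_j.
\]
Since $\beta=2(\alpha^2+\beta^2)$ and the entries of $T_j$ lie in $\{0,\pm1\}$,
\begin{equation}\label{eq:X}
  X_j-2X_j\circ X_j=\theta\,T_j.
\end{equation}
From $\tau\le1/2$ we get $\tau/5\le\theta\le\tau/2$. The entries of $X_j$ are at most $\tau$ in absolute value, and $\norm{X_j}\le(\tau\norm{T_j}+\tau^2k)/2\le1$. We use the three families
\[
  \mathcal T=(T_j)_{j\le k},\qquad\mathcal X=(X_j\circ X_l)_{j,l\le k},\qquad
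  \mathcal B=(B_{cd})_{c<d\le r},\quad B_{cd}=\sum_js_{jc}s_{jd}T_j.
\]

\begin{theorem}\label{thm:construction}
From admissible data one can compute, in polynomial time, a rational sample set for determined quadratic interpolation in $\R^D$, where $r\le D\lesssim r$ and $\delta=2$. The set is $74$-poised, and each of its error constants $C$ satisfies
\begin{equation}\label{eq:main}
  \frac{\tau N(\mathcal B)}{90}\le C\lesssim\tau N(\mathcal B)+\Delta,
\end{equation}
where $\Delta=r+r\norm S+\tau\sqrt r\,N(\mathcal T)+N(\mathcal X)$.
\end{theorem}

We start from the vertices and edge midpoints of a regular simplex and move two groups of points. The first move puts the bilinear form of $T_j$ into the Lagrange polynomial of a vertex. The second copies small multiples of these polynomials into the Lagrange polynomials of many midpoints. Each polynomial stays bounded, but their sum can be large.

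\begin{proof}
\emph{The points.} Let $I$ be the disjoint union of four copies $U,W,J,J'$ of $\{1,\dots,k\}$, a copy $Z$ of $\{1,\dots,r\}$, and a set $I_0$ containing an index $0$. We take $\abs{I_0}\ge2k$ as small as possible such that $\abs I=D+1$ is a perfect square. Below, $a\in U$, $b\in W$, $j\in J$ and $c,d\in Z$, and $j'\in J'$ is the copy of $j$.

We work in the hyperplane $\mathcal H=\{t\in\R^I:\sum_it_i=1\}$, with center $y^0=e_0$. The reflection exchanging $\one/\sqrt{D+1}$ and $e_0$ is a rational orthogonal matrix. Applied to $t-e_0$, it identifies $\mathcal H$ isometrically with $\R^D$ and preserves rationality.

The vertices $e_i$ and the midpoints $(e_i+e_l)/2$ are the nodes of the quadratic finite element~\cite{C1978}. Their Lagrange polynomials are
\[
  \phi_i(t)=t_i(2t_i-1),\qquad\phi_{il}(t)=4t_it_l.
\]
We replace the midpoints $(e_a+e_b)/2$ and the vertices $e_j$ by
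\[
  \hat y^{ab}=\tfrac12(e_a+e_b)+\sum_{j\in J}[X_j]_{ab}(e_j-e_{j'}),\qquad
  \hat y^{j}=e_j+\sum_{c\in Z}s_{jc}e_c,
\]
and keep all other nodes. The new points lie in $\mathcal H$. They satisfy $\norm{\hat y^{ab}-e_0}^2\le\frac32+2k\tau^2<4$ and $\norm{\hat y^j-e_0}^2\le3$. So all nodes lie in the ball of radius $2$.

\emph{The Lagrange polynomials.} We use the following rule, which is verified by evaluation at the nodes. Suppose that each node $y$ in a subset $\mathcal G$ is replaced by $\hat y$, and that $(\ell_y(\hat z))_{y,z\in\mathcal G}$ is the identity matrix. Then the new set is poised, the Lagrange polynomial of $\hat y$ is $\ell_y$, and that of a node $x\notin\mathcal G$ is $\ell_x-\sum_{y\in\mathcal G}\ell_x(\hat y)\ell_y$.

For a $k\times k$ matrix $Q$, let $\form Q$ be the polynomial $4t_U^TQt_W=\sum_{a,b}Q_{ab}\phi_{ab}$. Put $X_{j'}=-X_j$. The rule applies to the points $\hat y^{ab}$, and the polynomials that change become
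\begin{equation}\label{eq:first}
\begin{aligned}
  &\phi_i-\form{2X_i\circ X_i-X_i}, &\qquad&\phi_{il}-4\form{X_i\circ X_l},\\
  &\phi_{ai}-2\form{e_ae_a^TX_i}, &&\phi_{bi}-2\form{X_ie_be_b^T},
\end{aligned}
\end{equation}
where $i,l\in J\cup J'$ are distinct. Note that $\phi_a$ and $\phi_b$ do not change, since $t(2t-1)$ vanishes at $0$ and $1/2$. By~\eqref{eq:X}, the polynomial of the vertex $e_j$ is now
\[
  \psi_j=\phi_j+\theta\form{T_j}.
\]
Every $\form Q$ vanishes at the points $\hat y^j$, so the rule applies to them as well. This time the polynomials that change become
\begin{equation}\label{eq:second}
  \phi_c-\sum_j(2s_{jc}^2-s_{jc})\psi_j,\qquad
  \phi_{jc}-4s_{jc}\psi_j,\qquad
  \phi_{cd}-4\sum_js_{jc}s_{jd}\psi_j.
\end{equation}
We call the subtracted terms in~\eqref{eq:first} and~\eqref{eq:second} \emph{corrections}.

\emph{Poisedness.} Let $\norm{t-e_0}\le2$. Then $\norm t\le3$, and all $\phi_i$ and $\phi_{il}$ are at most $18$ in absolute value. Since $\norm{t_U}\norm{t_W}\le2$, we have $\abs{\form Q}\le8\norm Q$. The vector $\phi_J=(\phi_j(t))_{j\in J}$ has norm at most $2\norm{t_J}^2+\norm{t_J}\le10$. For $v$ as in Definition~\ref{def:admissible}(ii), it follows that
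\[
  \Big|\sum_jv_j\psi_j\Big|\le10+8\theta/\tau\le14.
\]
Hence the corrections are at most $32$ in~\eqref{eq:first} and at most $56$ in~\eqref{eq:second}, in absolute value. The set is therefore $74$-poised.

\emph{The upper bound.} By Lemma~\ref{lem:lebesgue}, it is enough to bound $\Gamma$. The absolute values of all $\phi_i$ and $\phi_{il}$ add up to at most $\norm t_1+2\norm t_1^2\lesssim r$. We add the absolute values of the corrections by groups.
\begin{itemize}
  \item The $2k+r$ corrections of vertex polynomials are bounded, and contribute $O(r)$.
  \item For fixed $i\in J\cup J'$, those of the $\phi_{ai}$ contribute $8\sum_a\abs{t_a}\abs{[X_it_W]_a}\le16$. The same holds for the $\phi_{bi}$. The total is $O(k)$.
  \item Those of the $\phi_{il}$ with $i,l\in J\cup J'$ contribute $O(N(\mathcal X))$.
  \item Those of the $\phi_{jc}$ contribute at most $4\sqrt r\sum_j\abs{\psi_j}\le4\sqrt r\,\big(10\sqrt k+4\tau N(\mathcal T)\big)$.
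  \item By~\eqref{eq:entries} with $v=\phi_J$, those of the $\phi_{cd}$ contribute at most $20r\norm S+16\tau N(\mathcal B)$.
\end{itemize}
Together these give $\Gamma\lesssim\tau N(\mathcal B)+\Delta$.

\emph{The lower bound.} Let the unit vectors $x,z$ attain $N(\mathcal B)$, and let $\gamma_{cd}$ be the sign of $x^TB_{cd}z$. The midpoints $(e_c+e_d)/2$ are at least $1/\sqrt2$ apart, and at distance at least $1/2$ from all other nodes. Let $f$ be the function~\eqref{eq:bump} with these centers, heights $\gamma_{cd}$ and $R=1/3$. Then $L=72$, and $f$ vanishes at all other nodes. By~\eqref{eq:second}, its exact interpolant is
\[
  \m=\sum_{c<d}\gamma_{cd}\Big(\phi_{cd}-4\sum_js_{jc}s_{jd}\psi_j\Big).
\]
Define $w\in\R^I$ by $w_U=x$, $w_W=z$, $w_i=-(\one^Tx+\one^Tz)/\abs{I_0}$ for $i\in I_0$, and $w_i=0$ otherwise. Its entries sum to zero, and $\norm w^2\le2+4k/\abs{I_0}\le4$. Along the line $e_0+\xi w$, $\xi\in\R$, the coordinates in $J$ and $Z$ vanish. Therefore
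\[
  f(e_0+\xi w)=0,\qquad\m(e_0+\xi w)=-16\,\theta N(\mathcal B)\,\xi^2.
\]
Differentiating in $\xi$, we find at the point $e_0+w$ of the ball that
\[
  \abs{f-\m}=16\theta N(\mathcal B),\quad
  \norm{\nabla f-\nabla\m}\ge16\theta N(\mathcal B),\quad
  \norm{\nabla^2\m}\ge8\theta N(\mathcal B).
\]
As $L=72$ and $\delta=2$, each of $C_f^0$, $C_g^0$ and $C_H^0$ is at least $\theta N(\mathcal B)/18\ge\tau N(\mathcal B)/90$. The constants $C_f$, $C_g$ and $C_H$ are no smaller, and $\Gamma\ge\abs{\m(e_0+w)}$.
\end{proof}

With enough repetitions of each matrix, the term $\Delta$ can be absorbed. This gives a reduction that preserves approximation ratios up to an absolute factor.

\begin{lemma}\label{lem:embedding}
Let $\mathcal A$ consist of $h\ge2$ matrices in $\{0,\pm1\}^{h\times h}$, not all zero. In time polynomial in $h$, one can compute admissible data and a rational $\Omega>0$ such that
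\[
  \tau N(\mathcal B)=\Omega N(\mathcal A),\qquad\Delta\lesssim\Omega N(\mathcal A).
\]
\end{lemma}
\begin{proof}
Let $P=2h^4$, $k=hP$, $r=hP^2$ and $\tau=1/k$. Split $\{1,\dots,r\}$ into $h$ blocks of size $P^2$. Let $s^i\in\R^r$ be supported on block $i$, where half of its entries are $1/P$ and half are $-1/P$. For each $i\le h$, choose $P$ of the indices $j$, disjointly for different $i$. For these indices, let row $j$ of $S$ be $s^i$, and let $T_j=A_i\otimes\one\one^T$ with $\one\in\R^P$.

The rows of $S$ have norm one and sum zero, and the columns have norm $P^{-1/2}$. Each $v$ in Definition~\ref{def:admissible}(ii) has $\norm v_1\le1$, and $\norm{T_j}\le k$. So the data are admissible.

If $c$ and $d$ both lie in block $i$, then $B_{cd}=\pm A_i\otimes(\one\one^T/P)$. If they lie in different blocks, then $B_{cd}=0$. Since $\one\one^T/P$ is an orthogonal projection of rank one,
\[
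  \tau N(\mathcal B)=\Omega N(\mathcal A),\qquad\text{where }\ \Omega=\frac1k\binom{P^2}{2}\ge\frac{P^3}{4h}.
\]
We also have $\norm S=\sqrt P$, $\tau N(\mathcal T)\le k$ and $N(\mathcal X)\le k^2$. Hence
\[
  \Delta\le hP^2+hP^{5/2}+h^{3/2}P^2+h^2P^2\le4P^3/h\le16\,\Omega.
\]
It remains to note that $N(\mathcal A)\ge1$.
\end{proof}

\subsection{Unbounded loss}

We use the following form of the PCP theorem~\cite[Proposition 2.1.2]{F1998}. Consider CNF formulas in which each clause has exactly three distinct variables and each variable occurs in exactly five clauses. For some absolute $\eta\in(0,1)$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses. We call the latter \emph{far from satisfiable}.

In the next proof, the parameter $\lambda$ is the parameter $\lambda_+$ of Dinur and Steurer~\cite[Section 3]{DS2014}, and the two estimates for it follow their method.

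\begin{lemma}\label{lem:gap}
There is an absolute constant $\lambda_0<1$ with the following property. Given a formula as above with $M$ clauses and an even integer $K\ge2$, one can compute in time $M^{O(K)}$ a family $\mathcal A$ as in Lemma~\ref{lem:embedding} and a rational $\nu>0$ such that
\begin{enumerate}[(a)]
  \item $N(\mathcal A)\ge\nu$ if the formula is satisfiable;
  \item $N(\mathcal A)\le\lambda_0^{K/2}\nu$ if it is far from satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{game} $G$ consists of finite sets $\mathcal U,\mathcal V$ of vertices, $\mathcal E$ of edges and $\Sigma,\Sigma'$ of labels. Each edge $e$ has endpoints $u_e\in\mathcal U$ and $v_e\in\mathcal V$, and a map $\pi_e:\Sigma\to\Sigma'$. All expectations are uniform averages, and we require $u_e$ and $v_e$ to be uniformly distributed when $e$ is. The game is \emph{satisfiable} if the vertices can be labeled so that every $\pi_e$ sends the label of $u_e$ to that of $v_e$. For $g:\mathcal U\times\Sigma\to\R$, put
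\[
  \bar g(u)=\sum_\sigma g(u,\sigma),\qquad
  Gg(v,\sigma')=\E_{e:\,v_e=v}\sum_{\sigma:\,\pi_e(\sigma)=\sigma'}g(u_e,\sigma).
\]
Let $\lambda(G)\ge0$ be the least number such that
\begin{equation}\label{eq:lambda}
  \E_v\sum_{\sigma'}Gg(v,\sigma')^2\le\lambda(G)^2\,\E_u\,\bar g(u)^2\qquad\text{for all }g\ge0.
\end{equation}

\emph{The game of a formula.} Let $\mathcal U$ be the set of clauses. Let $\mathcal V$ consist of the variables and equally many dummy vertices. Take $\Sigma'=\{0,1\}$ and $\abs\Sigma=8$. For each clause, the labels in $\Sigma$ stand for its seven satisfying assignments, one of them listed twice. The edges are the triples $e=(u,i,w)\in\mathcal U\times\{1,2,3\}\times\mathcal V$, with $u_e=u$. If $w$ is a dummy vertex, then $v_e=w$ and $\pi_e\equiv0$. Otherwise $v_e$ is the $i$th variable of $u$, and $\pi_e(\sigma)$ is its value in $\sigma$. Both endpoints are uniform, and a satisfiable formula gives a satisfiable game.

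Suppose that the formula is far from satisfiable. Let $[g]^2$ be the average of $\sum_{\sigma'}Gg(v,\sigma')^2$ over the variables $v$ only. Then $[\cdot]$ is a seminorm, and Jensen's inequality gives $[g]^2\le\E_u(\sum_\sigma\abs{g(u,\sigma)})^2$. Take $g\ge0$ with $\E\bar g^2=1$, and let $\mu=\E\bar g\le1$. The left side of~\eqref{eq:lambda} equals $([g]^2+\mu^2)/2$, and $[g]\le1$.

Write $g=\bar g\,g_0$, where each $g_0(u,\cdot)$ is a probability vector. Each $Gg_0(v,\cdot)$ is then a probability vector, so, averaging over the variables,
\[
  [g_0]^2\le\E_v\max_{\sigma'}Gg_0(v,\sigma')\le1-\eta/3.
\]
Indeed, the maximizers form an assignment. It violates at least a fraction $\eta$ of the clauses, and every label of a violated clause disagrees with it in at least one of three positions. Consequently,
\[
  [g]\le\mu[g_0]+[(\bar g-\mu)g_0]\le1-\eta/6+\sqrt{1-\mu^2}.
\]
So either $\mu^2\le1-(\eta/12)^2$ or $[g]\le1-\eta/12$. In both cases $([g]^2+\mu^2)/2\le1-\eta^2/288$. Thus $\lambda(G)\le\lambda_0$, where $\lambda_0=(1-\eta^2/288)^{1/2}$.

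\emph{Products.} The game $G_1\otimes G_2$ is formed by taking Cartesian products of all sets and maps. We claim that $\lambda(G_1\otimes G_2)\le\lambda(G_1)\lambda(G_2)$. Given $g\ge0$, fix $(v_2,\sigma_2')$ and apply~\eqref{eq:lambda} for $G_1$ to the nonnegative function
\[
  (u_1,\sigma_1)\mapsto\big(G_2\,g(u_1,\sigma_1,\cdot,\cdot)\big)(v_2,\sigma_2').
\]
Its sum over $\sigma_1$ is $G_2g_{u_1}(v_2,\sigma_2')$, where $g_{u_1}=\sum_{\sigma_1}g(u_1,\sigma_1,\cdot,\cdot)$. Sum the resulting inequalities over $\sigma_2'$ and average over $v_2$. Applying~\eqref{eq:lambda} for $G_2$ to each $g_{u_1}$ proves the claim.

From now on, $G$ and its sets refer to the $K$th power of the game of the formula. It is satisfiable in case (a), and $\lambda(G)\le\lambda_0^K$ in case (b).

\emph{The matrices.} Let $(\chi_{\omega\sigma})_{\omega,\sigma\in\Sigma}$ be the Sylvester--Hadamard matrix of order $8^K$. For $e\in\mathcal E$ and $\omega\in\Sigma$, define a matrix with entries in $\{0,\pm1\}$ by
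\[
  x^TA_{e,\omega}\,z=\sum_\sigma\chi_{\omega\sigma}\,x(u_e,\sigma)\,z(v_e,\pi_e(\sigma)),
\]
where $x\in\R^{\mathcal U\times\Sigma}$ and $z\in\R^{\mathcal V\times\Sigma'}$. Adding zero rows, columns and matrices brings this family to the form in Lemma~\ref{lem:embedding}. Let $\nu=\abs{\mathcal E}\abs\Sigma/\sqrt{\abs{\mathcal U}\abs{\mathcal V}}$, which is rational since $K$ is even. Then $N(\mathcal A)/\nu$ is the maximum of $\E_{e,\omega}\abs{x^TA_{e,\omega}z}$ subject to
\[
  \E_u\norm{x(u,\cdot)}^2=\E_v\norm{z(v,\cdot)}^2=1.
\]
The indicator vectors of a satisfying labeling give the value $1$, which proves (a).

For (b), let $g(u,\sigma)=x(u,\sigma)^2/\norm{x(u,\cdot)}$ and $g'(v,\sigma')=z(v,\sigma')^2/\norm{z(v,\cdot)}$, with $0/0=0$. Their sums over the labels satisfy $\E\bar g^2=\E\bar g'^2=1$. By the orthogonality of the Hadamard matrix,
\[
  \E_\omega\abs{x^TA_{e,\omega}z}\le\big(\bar g(u_e)\bar g'(v_e)\big)^{1/2}\Big(\sum_\sigma g(u_e,\sigma)\,g'(v_e,\pi_e(\sigma))\Big)^{1/2}.
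\]
We have $\E_e\,\bar g(u_e)\bar g'(v_e)\le1$ and $\sum_{\sigma'}g'(v,\sigma')^2\le\bar g'(v)^2$. Two applications of the Cauchy--Schwarz inequality now give
\[
  \big(\E_{e,\omega}\abs{x^TA_{e,\omega}z}\big)^2\le\E_v\sum_{\sigma'}Gg(v,\sigma')\,g'(v,\sigma')\le\lambda(G)\le\lambda_0^K.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:np}
Fix one of the error constants and $\varepsilon\in(0,1)$. Consider the class of $74$-poised sets with $p=q$.
\begin{enumerate}[(a)]
  \item If there is a computable bound with constant loss, then $\mathrm P=\mathrm{NP}$.
  \item If there is a computable bound with loss $2^{(\log n)^{1-\varepsilon}}$, then every problem in $\mathrm{NP}$ can be solved in deterministic quasi-polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a formula, apply Lemma~\ref{lem:gap}, Lemma~\ref{lem:embedding} and Theorem~\ref{thm:construction}, and compute the bound $\widehat C$ for the resulting set. This takes time $M^{O(K)}$, and $\log n\lesssim K\log M$. If the formula is satisfiable, then $\widehat C\ge\Omega\nu/90$. If it is far from satisfiable, then $\widehat C\lesssim\rho(n)\lambda_0^{K/2}\Omega\nu$. So $\widehat C$ separates the two cases once $\rho(n)\lambda_0^{K/2}$ is below a certain absolute constant.

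For (a), a large constant $K$ is enough. For (b), take $K=2\lceil(\log M)^{1/\varepsilon}\rceil$. Then $(\log n)^{1-\varepsilon}\lesssim K^{1-\varepsilon^2}$, so $\rho(n)\lambda_0^{K/2}\to0$ as $M\to\infty$. The running time is quasi-polynomial in $M$.
\end{proof}

\subsection{Polynomial loss}

A standard average-case hypothesis gives a lower bound that is a power of the dimension. Let $G(M,1/2)$ denote the uniformly random graph on $M$ vertices.

\begin{assumption}[Planted clique hypothesis]\label{as:clique}
Fix any $\varepsilon\in(0,1/2)$. No randomized polynomial time algorithm distinguishes, with error probability tending to zero, between $G(M,1/2)$ and the same graph with a clique added on $\lceil M^{1/2-\varepsilon}\rceil$ random vertices.
\end{assumption}

We need one fact about random graphs, due to Frieze and Kannan~\cite{FK2008} and stated here as in~\cite[Theorem 1]{BV2009}. Let $E_{ab}=1$ if $ab$ is an edge of $G(M,1/2)$, and $E_{ab}=-1$ otherwise. With probability at least $1-1/M$,
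\begin{equation}\label{eq:parity}
  \max_{\norm x=1}\ \sum_{a,b,j\text{ distinct}}E_{ab}E_{aj}E_{bj}\,x_ax_bx_j\lesssim\sqrt M\log^4M.
\end{equation}
By polarization, the associated symmetric trilinear form obeys the same estimate on triples of unit vectors.

\begin{theorem}\label{thm:clique}
Suppose that Assumption~\ref{as:clique} holds, and let $\varepsilon>0$. On the class of $74$-poised sets with $p=q$, none of the error constants has a computable bound with loss $O(n^{1/4-\varepsilon})$.
\end{theorem}
\begin{proof}
Suppose that such a bound exists. We may take $\varepsilon<1/8$ rational. Given a graph on $M$ vertices, with $M$ large, fix three disjoint sets of $k=\lfloor M/3\rfloor$ vertices, indexed by $a$, $b$ and $j$. Draw independent uniform signs $\zeta_j$ and put
\[
  [T_j]_{ab}=\zeta_jE_{ab}E_{aj}E_{bj},\qquad\tau=\frac1{\lceil\sqrt k\,\rceil\,\lceil\log_2k\rceil^5}.
\]
Let $r$ be the power of $4$ with $k<r\le4k$. Let $S$ consist of $k$ nonconstant rows of the Sylvester--Hadamard matrix of order $r$, divided by $\sqrt r$. Then $\norm S=1$, and Definition~\ref{def:admissible}(i) holds.

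Our test runs $k$ rounds, with new signs in each round. It reports a clique if, in some round, either the data are not admissible or the set of Theorem~\ref{thm:construction} gives $\widehat C>k^{5/4-\varepsilon/2}$. Since $n=D\lesssim k$, the loss on this set is $O(k^{1/4-\varepsilon})$.

\emph{No planted clique.} Consider the $k\times k$ matrices $F=(E_{aj})$ and $F'=(E_{bj})$. With probability tending to one, the graph is such that, for all choices of signs,
\begin{equation}\label{eq:null}
  \tau\Big\lVert\sum_jv_jT_j\Big\rVert\le\norm v\ \text{ for all }v\in\R^k,\qquad\norm F,\norm{F'}\lesssim\sqrt k.
\end{equation}
The first estimate follows from~\eqref{eq:parity}. The second is the usual bound for matrices of independent signs~\cite[Theorem 4.4.5]{V2018}.

Assume~\eqref{eq:null}. Then the data are admissible. For unit vectors $x$ and $z$, the vector $v=(x^TT_jz)_j$ satisfies $\tau\norm v\le1$. Hence $\tau N(\mathcal T)\le\sqrt k$, and~\eqref{eq:entries} gives $\tau N(\mathcal B)\le r$. To bound $N(\mathcal X)$, note that $T_j\circ T_j=\one\one^T$, so that
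\[
  X_j\circ X_l=\alpha^2\,T_j\circ T_l+\alpha\beta(T_j+T_l)+\beta^2\one\one^T.
\]
Since $\alpha\norm{T_j}\le1/2$ and $\beta\le1/(2k)$, the last two terms together have norm at most $1/k$. They contribute at most $k$ to $N(\mathcal X)$. For the first term,
\[
  x^T(T_j\circ T_l)z=\pm[F^T\diag(x)F]_{jl}\,[F'^T\diag(z)F']_{jl}.
\]
We have $\norm{F^T\diag(x)F}_F\le\norm F\sqrt k\lesssim k$, and likewise for $F'$. By the Cauchy--Schwarz inequality, the first term contributes $O(\alpha^2k^2)=O(k)$.

Thus $C\lesssim k$ by~\eqref{eq:main}, and $\widehat C=O(k^{5/4-\varepsilon})$ in every round. For large $M$, the test does not report a clique.

\emph{Planted clique of size $\lceil M^{1/2-\varepsilon/6}\rceil$.} With probability tending to one, each of the three sets contains at least a quarter of the clique. Fix such a graph. Let $x$ and $z$ be the normalized indicator vectors of the clique in the first two sets, and let $v=(x^TT_jz)_j$. The numbers $\abs{v_j}$ do not depend on the signs. The indices $j$ in the clique alone give $\norm v\gtrsim k^{3/4-\varepsilon/4}$.

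Consider the random variable
\[
  \Phi=\sum_{c<d}\abs{x^TB_{cd}z}=\sum_{c<d}\Big|\sum_jv_js_{jc}s_{jd}\Big|\le N(\mathcal B).
\]
Each inner sum has independent random signs and coefficients of size $\abs{v_j}/r$. By Khintchine's inequality, its expected absolute value is at least $\norm v/(\sqrt3\,r)$. So $\E\Phi\ge r\norm v/4$ for $r\ge8$. On the other hand, $\Phi\le r\norm v/2$ by~\eqref{eq:entries}. Hence $\Phi\ge r\norm v/8$ with probability at least $1/4$. In that event, either the data are not admissible or
\[
  \widehat C\ge\frac{\tau N(\mathcal B)}{90}\gtrsim\frac{k^{5/4-\varepsilon/4}}{\log^5k}.
\]
For large $M$, the test therefore reports a clique with probability at least $1-(3/4)^k$. This contradicts Assumption~\ref{as:clique}.
\end{proof}

\section{Underdetermined models}\label{sec:underdetermined}

Practical methods often use $2n+1$ points, only about twice as many as a linear model needs. We show that the obstruction is already present there, by adding new variables with one sample point for each.

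\begin{lemma}\label{lem:padding}
Let $\Y\subset\R^D$ be the set of Theorem~\ref{thm:construction}, and let $D<n\le D^2$. In polynomial time, $\Y$ can be extended to a rational sample set in $\R^n$ with $\delta=2$ and $p=n+D(D+1)/2$. The extended set is $74$-poised in the minimum Frobenius norm sense, and its error constants satisfy~\eqref{eq:main}.
\end{lemma}
\begin{proof}
Let $n'=n-D$ and write points as $(x,\xi)\in\R^D\times\R^{n'}$, with $y^0=0$. Put
\[
  V=\mathrm{Id}+\one\one^T/\lceil\sqrt{n'}\,\rceil\in\R^{n'\times n'}.
\]
To $\Y\times\{0\}$ we add the $n'$ points $(0,Ve_i)$, which have norm at most $2$. Then $p=(D^2+3D)/2+n'$, as claimed.

Take data $\gamma$ on the old points and $\gamma'$ on the new ones. Every quadratic interpolant restricts to $\m_\gamma$ on $\R^D\times\{0\}$, so the leading $D\times D$ block of its Hessian is fixed. The interpolant
\begin{equation}\label{eq:padded}
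  \m_\gamma(x)+(\gamma'-\gamma_0\one)^TV^{-1}\xi
\end{equation}
has all other blocks equal to zero, and so has minimum Frobenius norm. Any other minimizer differs from it by an affine function that vanishes on the sample set, and such a function is zero. Thus the set is poised, and~\eqref{eq:padded} is its model.

By~\eqref{eq:padded}, the new points have Lagrange polynomials $[V^{-1}\xi]_i$. The polynomial of the center becomes $\phi_0-\one^TV^{-1}\xi$, and the others do not change. In the ball, $\norm{V^{-1}\xi}\le2$, since $V\succeq\mathrm{Id}$. Also $\abs{\one^TV^{-1}\xi}\le2$, since $\one$ is an eigenvector of $V$ with eigenvalue $1+n'/\lceil\sqrt{n'}\,\rceil\ge\sqrt{n'}$. As $\abs{\phi_0}\le18$, the set is $74$-poised. Its Lebesgue constant exceeds that of $\Y$ by at most $2\sqrt{n'}+2\lesssim r$. With Lemma~\ref{lem:lebesgue}, this gives the upper bound in~\eqref{eq:main}.

For the lower bound, extend the function $f$ from the proof of Theorem~\ref{thm:construction} so that it does not depend on $\xi$. Then $\gamma'=\gamma_0\one$, so the model and its errors are unchanged.
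\end{proof}

\begin{theorem}\label{thm:mfn}
Fix one of the error constants and $\varepsilon\in(0,1)$. Consider minimum Frobenius norm models on the class of $74$-poised sets with $2n+1$ points. Then statements (a) and (b) of Theorem~\ref{thm:np} hold. Under Assumption~\ref{as:clique}, there is no computable bound with loss $O(n^{1/8-\varepsilon})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:padding} with $n=D(D+1)/2$, so that $p=2n$. The proof of Theorem~\ref{thm:np} goes through for the extended sets, because~\eqref{eq:main} still holds and $\log n\le2\log D$. For the last statement we may assume $\varepsilon<1/8$. In the proof of Theorem~\ref{thm:clique} we now have $n\lesssim k^2$. A loss $O(n^{1/8-\varepsilon})$ is therefore $O(k^{1/4-\varepsilon})$, which is all that proof requires of it.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Table~\ref{tab:results} shows how close efficiently computable versions of the bounds in~\cite{SS2022} can come to the best constants of a sample set. For linear models, they can be made tight up to an absolute factor. For quadratic models with $p=q$ or $p=2n$ they cannot, unless $\mathrm P=\mathrm{NP}$, even on well-poised sets with exact values.

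\begin{table}[ht]
  \centering
  \small
  \begin{tabular}{llll}
    \toprule
    \textbf{Model type} & \textbf{Attainable loss} & \textbf{Unattainable loss} & \textbf{Hypothesis}\\
    \midrule
    Linear, $p=n$ & $34$ & & \\
    \midrule
    Quadratic, $p=q$ & $102\sqrt n$ & any constant & $\mathrm P\ne\mathrm{NP}$\\
     & & $2^{(\log n)^{1-\varepsilon}}$ & $\mathrm{NP}\not\subseteq\mathrm{QP}$\\
     & & $n^{1/4-\varepsilon}$ & planted clique\\
    \midrule
    Min.\ Frobenius, $p=2n$ & $102\sqrt n$ & any constant & $\mathrm P\ne\mathrm{NP}$\\
     & & $2^{(\log n)^{1-\varepsilon}}$ & $\mathrm{NP}\not\subseteq\mathrm{QP}$\\
     & & $n^{1/8-\varepsilon}$ & planted clique\\
    \bottomrule
  \end{tabular}
  \caption{Loss of computable bounds for $C_f$, $C_g$ and $C_H$, from Theorems~\ref{thm:upper}, \ref{thm:np}, \ref{thm:clique} and~\ref{thm:mfn}. QP is deterministic quasi-polynomial time. The attainable losses need no hypothesis. The lower bounds also hold for $\kappa=0$ and on $74$-poised sets.}
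  \label{tab:results}
\end{table}

These results compare a bound with the best constant set by set. They do not prevent a sharp analysis of a particular design, or of the worst case over all $\Lambda$-poised sets. Nor do they bound the number of evaluations made by a trust-region method.

Two questions are not settled here. The first is the best exponent of the loss, for which we have the upper bound $1/2$ and the conditional lower bounds $1/4$ and $1/8$. The second is whether the hardness persists when $\Lambda$ is close to one, the regime that~\cite{CS2025} exploits for linear models.

\end{document}
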